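\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{hypothesis}{Hypothesis}[section]
\newtheorem{problem}{Problem}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\EE}{\mathbb E}\newcommand{\PP}{\mathbb P}\newcommand{\RR}{\mathbb R}
\newcommand{\EB}{\overline{\mathbb E}}\newcommand{\one}{\mathbf 1}
\newcommand{\cF}{\mathcal F}\newcommand{\cG}{\mathcal G}\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}\newcommand{\fS}{\mathfrak S}
\newcommand{\av}{\mathsf a}\newcommand{\wt}{\mathsf w}
\newcommand{\ep}{\varepsilon}\newcommand{\de}{\delta}

\begin{document}
\title{\large\bf Large population limit of weighted mean-field control\\ with unbounded leverage}
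\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.}
We study the optimal control of $N$ jump-diffusions that interact through a weighted empirical measure. The data are bounded and Lipschitz, the jumps have finite intensity, and the ordinary controls range over a compact set. In addition, the volatility of each weight along a separate, independent noise is an unbounded control. This leverage is charged through a convex function $\psi$ of polynomial growth. We prove that the value converges as $N\to\infty$ and we identify the limit. If $\psi$ is superlinear, the limit is the value of the weighted mean-field control problem. For every other $\psi$, including the one that gives the usual quadratic cost, this is false in general. The limit is then the value of a control problem in which the crowd stakes its weight in a Poisson lottery whose winners become major agents. One example is solved in closed form.

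\section{Introduction}

Kurtz and Xiong \cite{KX} studied particles that carry random weights and interact through their weighted empirical measure. With finitely many particles and no common noise, the system is
\begin{equation}\label{KXsys}
\left\{\begin{aligned}
dX^i_t&=b(X^i_t,\mu_t)dt+\sigma(X^i_t,\mu_t)dW^i_t,\\
dA^i_t&=A^i_t\big(\alpha(X^i_t,\mu_t)dt+\beta^\top(X^i_t,\mu_t)dW^i_t\big),\\
\mu_t&=\frac1N\sum_{i=1}^NA^i_t\de_{X^i_t}.
\end{aligned}\right.
\end{equation}
Its mean-field version has a single particle and the deterministic measure $\mu_t=\EE(A_t\de_{X_t})$. Tang and Xiong \cite{TX1,TX2} added controls and jumps to the mean-field version and derived a stochastic maximum principle. Their motivation is a market of many investors whose influence is measured by $A^i$. They require the coefficients of the weight equation to be bounded, and they pose the unbounded case as an open problem in \cite{TX2}.

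In the unbounded case there is a question that precedes the maximum principle: does the weighted mean-field problem still describe a large population? We answer it when the weight equation contains an additional term $A^i_tv^i_t\,dB^i_t$, where $B^i$ is an independent Brownian motion and the \emph{leverage} $v^i$ is a real-valued control. Let $M^i$ be the stochastic exponential of $\int v^idB^i$. The leverage costs $\EE\psi(M^i_T)$ for a convex function $\psi$ with $\psi(1)=0$. For smooth $\psi$ this is the running cost $\frac12\EE\int_0^T\psi''(M^i)(M^iv^i)^2dt$. Thus $\psi(m)=-\log m$ gives the quadratic cost $\frac12\EE\int_0^T(v^i)^2dt$, and $\psi(m)=m\log m$ gives relative entropy.

The answer can be negative for the following reason. Each agent can exchange half of its weight for a chance of order $1/N$ of a prize of order $N$. Under the quadratic cost this fair bet costs about $\log 2$ per agent, however large $N$ is. The number of winners is approximately Poisson, and each winner has a macroscopic effect on $\mu_t$. The weighted measure therefore stays random although all the noises are independent.

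Let $V_N$ be the value of the $N$-agent problem and $V$ that of the mean-field problem. For bounded Lipschitz data, finite jump intensity, a compact set of ordinary controls and $\psi$ of polynomial growth, we prove two results.
\begin{enumerate}[(1)]
\item $V_N$ converges to the value $V_*$ of a control problem with a continuum of minor agents and a finite random number of major agents. The major agents are drawn from the crowd at a rate chosen by the planner.
\item $V_*=V$ for all such data if and only if $\psi(m)/m\to\infty$ as $m\to\infty$.
\end{enumerate}
All coefficients may be controlled, the diffusion may be degenerate, and no convexity in the ordinary control is assumed.

The hard part is the lower bound for $V_N$. The weights are not uniformly integrable, and the planner can make arbitrarily many dependent bets in an arbitrarily short time. We therefore do not pass to the limit in a martingale problem. We fix a large $N$ and treat the whole $N$-agent system as the common information of a limit strategy. An agent of the crowd, driven by its own independent noise, repeatedly copies a nearby member of the finite system. Members that become heavy are matched with the winners of the lottery, and each winner then uses the noise of its partner. A stability estimate whose constants do not depend on the leverage completes the argument.

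For unweighted systems, the limit theory is due to Lacker \cite{La} and, with common noise, to Djete, Possama\"i and Tan \cite{DPT}. See Munoz \cite{Mu} for optimal rates, and Cardaliaguet, Jackson and Souganidis \cite{CJS} for systems from which particles can be removed. The growth conditions of \cite{La,DPT} exclude a volatility $av$ in which both factors are unbounded. Weighted particle approximations of controlled filters are studied in \cite{BEHZ}, and a further maximum principle with weights is proved in \cite{XY}. In models with a major player \cite{Hu,CZ}, that player is part of the data, whereas here all agents are identical at the outset. Measure-valued martingales are taken as the state of a control problem in \cite{CKLS}.

Several of our tools have earlier sources. Stopping when an average of the weights becomes large is the device of \cite{KX}. Smoothing a Fokker--Planck equation and averaging its coefficients goes back to proofs of the superposition principle \cite{Fi}, and was applied to controlled empirical measures by Djete \cite{Dj}. The role of $\lim\psi(m)/m$ as the price of singular mass is familiar from entropy functionals \cite{LMS}.

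Section \ref{sec2} states the problems and the results. Section \ref{sec3} treats well-posedness and stability. The lower and upper bounds are proved in Sections \ref{sec4} and \ref{sec5}. Section \ref{sec6} contains two examples, and Section \ref{sec7} some final comments. The letter $K$ denotes a constant that depends only on the data, unless stated otherwise. Time arguments are often suppressed.

\section{Problem formulation and main results}\label{sec2}

All probability spaces are standard Borel up to completion. A \emph{noise} on a filtered probability space is a triple $(W,B,\Pi)$ of independent processes relative to the filtration: an $n$-dimensional Brownian motion, a real Brownian motion, and a Poisson random measure on $[0,T]\times U_0$ with intensity $dt\,\nu(dz)$. We write $\widetilde\Pi$ for the compensated measure. The space $\cM_F$ of finite measures on a Euclidean space carries the metric
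\[
\rho(\mu,\mu')=\sup\{\langle\mu-\mu',g\rangle:\ |g|\le1,\ \mathrm{Lip}(g)\le1\}.
\]

\begin{hypothesis}\label{H1}
\begin{enumerate}[(1)]
\item $U$ is a compact metric space, $U_0$ is Polish, and $\nu(U_0)<\infty$.
\item The coefficients $(b,\sigma,\alpha,\beta)(x,\mu,u)$ and $(\eta,\gamma)(x,u,z)$ are measurable, bounded, continuous in $u\in U$, and Lipschitz in $(x,\mu)\in\RR^d\times\cM_F(\RR^d)$ uniformly in the other variables.
\item $\inf(1+\gamma)>0$.
\end{enumerate}
\end{hypothesis}

\begin{hypothesis}\label{H2}
\begin{enumerate}[(a)]
\item $f(x,a,\mu,u)$ and $\Phi(x,a,\mu)$ are bounded, continuous, and Lipschitz in $(x,a,\mu)$ uniformly in $u$.
\item $\psi:(0,\infty)\to\RR$ is convex, $\psi(1)=0$, and $|\psi(m)|\le K(m^p+m^{-p})$ for some $p$.
\end{enumerate}
\end{hypothesis}

Set
\[
\psi_\infty=\lim_{m\to\infty}\psi(m)/m\in(-\infty,\infty].
\]
Fix $x_0\in\RR^d$ and $a_0>0$. An agent with noise $(W,B,\Pi)$, control $u$ and leverage $v$ obeys
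\begin{equation}\label{state}
\left\{\begin{aligned}
dX&=b(X,\mu,u)dt+\sigma(X,\mu,u)dW+\int_{U_0}\eta(X_-,u,z)\widetilde\Pi(dt,dz),\\
dA&=A_-\Big(\alpha(X,\mu,u)dt+\beta^\top(X,\mu,u)dW+\int_{U_0}\gamma(X_-,u,z)\widetilde\Pi(dt,dz)+v\,dB\Big),
\end{aligned}\right.
\end{equation}
with $(X_0,A_0)=(x_0,a_0)$. The pair $(u,v)$ is \emph{admissible} if it is predictable with values in $U\times\RR$, $\int_0^Tv^2dt<\infty$ a.s., and the solution of $dM=Mv\,dB$, $M_0=1$, is a martingale. The cost of the agent is
\begin{equation}\label{cost}
\EE\Big(\int_0^Tf(X_t,A_t,\mu_t,u_t)dt+\Phi(X_T,A_T,\mu_T)+\psi(M_T)\Big).
\end{equation}
In each problem below, the filtered space and the noises are part of the strategy.

\begin{problem}[$N$ agents]\label{PN}
There are $N$ agents with independent noises and admissible pairs $(u^i,v^i)$, all relative to one filtration, and $\mu_t=N^{-1}\sum_iA^i_t\de_{X^i_t}$. Minimize the average of their costs. The infimum is denoted by $V_N$.
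\end{problem}

\begin{problem}[Weighted mean field]\label{PMF}
There is one agent and $\mu_t=\EE(A_t\de_{X_t})$. Minimize (\ref{cost}). The infimum is denoted by $V$.
\end{problem}

To define the limit problem, write $A=Me^Y$ and $Z=(X,Y)$. By It\^o's formula, (\ref{state}) is equivalent to
\begin{equation}\label{Z}
dZ=\bar b(Z,\mu,u)dt+\bar\sigma(Z,\mu,u)dW+\int_{U_0}\bar\eta(Z_-,u,z)\Pi(dt,dz),
\end{equation}
with $Z_0=z_0:=(x_0,\log a_0)$. Here
\[
\bar b=\Big(b-\int\eta\,d\nu,\ \alpha-\tfrac12|\beta|^2-\int\gamma\,d\nu\Big),\qquad
\bar\sigma=\binom{\sigma}{\beta^\top},\qquad\bar\eta=\big(\eta,\log(1+\gamma)\big)
\]
are bounded and Lipschitz.

\begin{definition}\label{DM}
A \emph{strategy with major agents} consists of the following objects.
\begin{enumerate}[(1)]
\item A private space $(\Omega',(\cF'_t),\PP')$ with a noise $(W,B,\Pi)$, and a common space $(\Omega^0,(\cG_t),\PP^0)$ with independent noises $(W^{*j},B^{*j},\Pi^{*j})$, $j\ge1$. We write $\EE'$ for integration over $\Omega'$ and $\EE$ for integration over the product.
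\item Predictable processes $u,v,k$ on the product, with $u\in U$, $v$ and $k$ bounded, and $k\ge0$, such that the solution of
\[
dM=M(v\,dB-k\,dt),\qquad M_0=1,
\]
stays in a deterministic compact subset of $(0,\infty)$.
\item A number $\ell>0$ and a marked point process $(\tau_j,\omega'_j)_{j\ge1}$ on $\Omega^0$, with marks in $\Omega'$ and $(\cG_t)$-compensator
\begin{equation}\label{comp}
\ell^{-1}k_t(\omega')M_t(\omega')\,\PP'(d\omega')\,dt.
\end{equation}
It has no jump time in common with the measures $\Pi^{*j}$.
\item $(\cG_t)$-predictable processes $u^{*j}\in U$ and $v^{*j}$, the latter bounded uniformly in $j$. For $t\ge\tau_j$ we set $dM^{*j}=M^{*j}v^{*j}dB^{*j}$, with $M^{*j}_{\tau_j}=\ell$.
\end{enumerate}
\end{definition}

The minor agent $Z$ solves (\ref{Z}) from $z_0$ and has weight $A=Me^Y$. The $j$-th major agent $Z^{*j}$ solves (\ref{Z}) for $t\ge\tau_j$ with its own noise and control, from the inherited value $Z_{\tau_j-}(\omega'_j)$. They all see the measure
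\begin{equation}\label{mustar}
\mu_t=\EE'\big(M_te^{Y_t}\de_{X_t}\big)+\sum_{\tau_j\le t}M^{*j}_te^{Y^{*j}_t}\de_{X^{*j}_t}.
\end{equation}
In words, a minor agent stakes its weight at rate $k$ in a fair lottery with prize $\ell$. A winner is drawn from the crowd with probability proportional to its stake, and its leverage is free afterwards.

\begin{problem}[Major agents]\label{PM}
If $\psi_\infty<\infty$, minimize the sum of (\ref{cost}) for the minor agent and $\psi_\infty\EE(1-M_T)$ over all strategies with major agents. If $\psi_\infty=\infty$, minimize (\ref{cost}) over those with $k=0$. The infimum is denoted by $V_*$.
\end{problem}

Our first result identifies the large population limit.

\begin{theorem}\label{T1}
Under Hypotheses \ref{H1} and \ref{H2}, $\lim_{N\to\infty}V_N=V_*$.
\end{theorem}

The second says exactly which leverage costs justify the mean-field model.

\begin{theorem}\label{T2}
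Let $\psi$ satisfy Hypothesis \ref{H2}(b).
\begin{enumerate}[(i)]
\item If $\psi_\infty=\infty$, then $V_N\to V$ for all data satisfying Hypotheses \ref{H1} and \ref{H2}(a).
\item If $\psi_\infty<\infty$, there are such data for which $\lim_NV_N<V$.
\end{enumerate}
\end{theorem}

\begin{remark}
The quadratic cost falls under (ii), and the entropy cost under (i). By Lemma \ref{fixedN}, $V_N$ is unchanged if the agents may also use jump leverage of the form (\ref{jumplev}).
\end{remark}

None of the costs changes when a multiple of $m-1$ is added to $\psi$. In the proofs we therefore assume one of two normalizations. In the \emph{finite case}, $\psi_\infty=0$, so that $\psi$ is nonincreasing. In the \emph{superlinear case}, $\psi_\infty=\infty$ and $\psi\ge0$. The cost of a strategy $\fS$ is denoted by $J(\fS)$, and the part coming from $f$ and $\Phi$ by $J^\circ(\fS)$.

\section{Well-posedness and stability of the system}\label{sec3}

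If $|g|\le1$ and $\mathrm{Lip}(g)\le1$, then
\begin{equation}\label{elem}
|e^yg(x)-e^{y'}g(x')|\le K(e^y+e^{y'})\big(|(x,y)-(x',y')|\wedge1\big).
\end{equation}

\begin{lemma}
For every strategy in Problems \ref{PN}--\ref{PM}, the state equation has a unique solution.
\end{lemma}
\begin{proof}
The factors $M$ are determined by the strategy alone. For $N$ agents, (\ref{Z}) is then a finite system with bounded, locally Lipschitz coefficients.

In Problem \ref{PMF}, pass to the measure $M_T\cdot\PP$, which does not affect $W$ and $\Pi$. Every Picard iterate satisfies $\EE e^{2Y_t}\le K$. By (\ref{elem}) and the Cauchy--Schwarz inequality, $\mu_t$ is a Lipschitz function of $Z_t\in L^2$ on this class of processes. This gives existence and uniqueness, as in \cite{TX1,TX2}.

In Problem \ref{PM}, the same bound holds for the first term of (\ref{mustar}) with $\EE'$ in place of $\EE$, because $M$ is bounded. Stop when the number of births or one of the $M^{*j}$ reaches $L$, and replace $e^{Y^{*j}}$ by $e^{Y^{*j}}\wedge L$. By (\ref{comp}), the difference $\de Z$ of two iterates satisfies
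\[
\EE\sum_{\tau_j\le t}|\de Z_{\tau_j-}(\omega'_j)|^2\le\ell^{-1}\|kM\|_\infty\int_0^t\EE|\de Z_s|^2ds.
\]
In particular the inherited values do not depend on the version of $Z$. Picard iteration for $\EE(\sup|\de Z|^2+\sum_j\sup|\de Z^{*j}|^2)$ now solves the truncated equation uniquely. The solutions agree until the truncation acts. Since the coefficients are bounded, the probability that it acts before $T$ tends to zero as $L\to\infty$.
\end{proof}

We shall also use $N$-agent strategies with \emph{jump leverage}. In these,
\begin{equation}\label{jumplev}
dM^i=M^i_-\Big(v^idB^i+\int_0^\infty g^i(r)\widetilde Q^i(dt,dr)\Big),
\end{equation}
where the $Q^i$ are further independent Poisson measures with Lebesgue intensity. The predictable processes $v^i$ and $g^i$ are bounded, $1+g^i$ is bounded away from zero, and $g^i$ vanishes for large $r$. These bounds may depend on the strategy.

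For a quantity $h$ attached to each agent, define the plain and the weighted average by
\[
\begin{array}{lll}
\av[h]=N^{-1}\sum_ih^i,&\wt[h]=N^{-1}\sum_iM^ih^i&\text{for $N$ agents},\\[3pt]
\av[h]=\EE'h,&\wt[h]=\EE'(Mh)+\sum_{\tau_j\le t}M^{*j}h^{*j}&\text{in Problem \ref{PM}}.
\end{array}
\]
In Problem \ref{PMF} they are $\EE h$ and $\EE(Mh)$. In all cases $\mu=\wt[e^Y\de_X]$. We also write
\[
\EB\,h=\EE\Big(\int_0^Th_t\,dt+h_T\Big).
\]

A \emph{trial family} $\hat Z=(\hat X,\hat Y)$ for a strategy assigns to each agent a process
\[
d\hat Z=\hat b\,dt+\hat\sigma\,dW+\int_{U_0}\hat\eta(z)\,\Pi(dt,dz)
\]
driven by that agent's noise. Its coefficients are predictable and obey the same bounds as $\bar b,\bar\sigma,\bar\eta$. It starts from $z_0$, or from $\hat Z_{\tau_j-}(\omega'_j)$ for the $j$-th major agent. The state itself is a trial family.

Two observations make our estimates independent of the leverage. First, $M$ has zero covariation with every trial process. Second, if $h$ is inherited by the major agents, then by (\ref{comp}) the births add the drift $\EE'(kMh)$ to $\wt[h]$, and this cancels the loss caused by staking. Hence
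\begin{equation}\label{drift}
\text{the drift of }\wt[h]\text{ is }\wt[\text{drift of }h]
\end{equation}
for the functions $h$ of trial processes used below. In particular,
\begin{equation}\label{mom}
e^{-Kt}\,\wt_t[e^{p\hat Y}]\ \text{ is a nonnegative supermartingale for }p=0,1,2.
\end{equation}

\begin{lemma}\label{stab}
There is a function $\Lambda$, depending only on the data, with $\Lambda(0+)=0$ and the following property. Let $\fS$ be a strategy with state $Z$ and measure $\mu$. Let $\tilde\fS$ be a strategy with bounded leverage, possibly of another kind, whose objects carry a tilde. Assume that $\mu$ is adapted to its filtration (the common one in Problem \ref{PM}). For a trial family $\hat Z$ of $\tilde\fS$ put
\[
\Delta=|\hat b-\bar b(\hat Z,\mu,\tilde u)|^2+|\hat\sigma-\bar\sigma(\hat Z,\mu,\tilde u)|^2+\int_{U_0}|\hat\eta(z)-\bar\eta(\hat Z,\tilde u,z)|^2\nu(dz).
\]
If
\begin{equation}\label{small}
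\EE\int_0^T\big(\tilde\av[\Delta]+\tilde\wt[\Delta]\big)dt+\EB\,\rho\big(\tilde\wt[\de_{\hat Z}],\wt[\de_Z]\big)\le\ep,
\end{equation}
then $|J^\circ(\tilde\fS)-\hat J|\le\Lambda(\ep)$, where
\[
\hat J=\EE\Big(\int_0^T\tilde\av_t\big[f(\hat X,\tilde Me^{\hat Y},\mu,\tilde u)\big]dt+\tilde\av_T\big[\Phi(\hat X,\tilde Me^{\hat Y},\mu)\big]\Big).
\]
\end{lemma}
\begin{proof}
We may assume $\ep\le1$. Let $\hat\mu=\tilde\wt[e^{\hat Y}\de_{\hat X}]$. Split $e^y$ into $e^y\wedge L$ and a remainder of at most $e^{2y}/L$. By (\ref{mom}) and (\ref{small}), the choice $L=\ep^{-1/2}$ gives
\begin{equation}\label{s1}
\EB\,\rho(\hat\mu,\mu)\le K\sqrt\ep.
\end{equation}

Set
\[
\Theta=\frac{|\tilde Z-\hat Z|^2}{1+|\tilde Z-\hat Z|^2},\qquad H=1+e^{\tilde Y}+e^{\hat Y},\qquad D=\tilde\av[\Theta]+\tilde\wt[H\Theta],
\]
and $\bar\rho=\rho(\tilde\mu,\mu)\wedge1$. The squared differences between the coefficients of $\tilde Z$ and those of $\hat Z$ are at most $K(\Theta+\bar\rho^2+\Delta)$. As a function of $\tilde Z-\hat Z$, $\Theta$ has bounded Hessian, its gradient is bounded by $2\sqrt\Theta$, and $\sqrt\Theta$ is subadditive. It\^o's formula therefore bounds the drift of $\Theta$ by $K(\Theta+\bar\rho^2+\Delta)$, and the drift of $H\Theta$ by $KH(\Theta+\bar\rho^2+\Delta)$. By (\ref{drift}), the drift of $D$ is at most
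\[
K\big(D+(1+\tilde\wt[H])\bar\rho^2+\tilde\av[\Delta]+\tilde\wt[H\Delta]\big).
\]
From (\ref{elem}) and the Cauchy--Schwarz inequality,
\begin{equation}\label{s2}
\rho(\tilde\mu,\hat\mu)+\tilde\av\big[\tilde M|e^{\tilde Y}-e^{\hat Y}|\big]\le K\tilde\wt[H\sqrt\Theta]\le K(\tilde\wt[H]D)^{1/2}.
\end{equation}
Since $\Delta$ is bounded, the same inequality and (\ref{mom}) give $\EE\int_0^T\tilde\wt[H\Delta]dt\le K\sqrt\ep$.

For $L\ge1$, let $\zeta$ be the first time at which $\tilde\wt[H]\ge L$. Then $\PP(\zeta\le T)\le K/L$ by (\ref{mom}). As $D_0=0$, Gronwall's inequality yields
\[
\EE D_{t\wedge\zeta}\le KLe^{KL^2}\sqrt\ep.
\]
Using (\ref{s1}), (\ref{s2}) and Hypothesis \ref{H2}(a), we obtain
\[
|J^\circ(\tilde\fS)-\hat J|\le K/L+KLe^{KL^2}\ep^{1/4}.
\]
Let $\Lambda(\ep)$ be the infimum of the right side over $L\ge1$.
\end{proof}

Here is a simple consequence for Problems \ref{PN} and \ref{PMF}. Suppose that $\tilde\fS$ has bounded leverage and differs from $\fS$ only in the leverage, and that $\EE\,\av[|\tilde M_T-M_T|]\le\ep$. Take $\hat Z=Z$, so that $\Delta=0$. Since $1\wedge s\le\sqrt s$, we have $|\hat J-J^\circ(\fS)|\le K\sqrt\ep$. After enlarging $\Lambda$,
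\begin{equation}\label{lev}
|J^\circ(\tilde\fS)-J^\circ(\fS)|\le\Lambda(\ep).
\end{equation}

\begin{lemma}\label{fixedN}
\begin{enumerate}[(a)]
\item $V_N$ and $V$ are unchanged if every leverage is required to be bounded and every factor $M$ to stay in a compact subset of $(0,\infty)$.
\item Every $N$-agent strategy with jump leverage costs at least $V_N$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Stop $M$ when it leaves $[1/L,L]$. By Jensen's inequality this does not increase $\EE\psi(M_T)$, and the stopped factor converges in $L^1$ as $L\to\infty$. Next replace $v$ by $v\one_{|v|\le L'}$ and stop when the new factor leaves $[1/(2L),2L]$. As $L'\to\infty$, these factors converge boundedly in probability. Now apply (\ref{lev}).

(b) Here $N$ is fixed, and (\ref{Z}) is a finite system with bounded, locally Lipschitz coefficients in which $u^i$ and $M^i$ are adapted parameters. Doob's inequality controls $\sup_tM^i_t$. By the usual localization and Gronwall argument, $J^\circ$ changes little if the $u^i$ change little in $dt\otimes d\PP$-measure and the $M^i_t$ change little in $L^1$, uniformly in $t$. We may therefore assume that $u^i,v^i,g^i$ are finitely valued step processes, $\cF_{t_l}$-measurable on the intervals $(t_l,t_{l+1}]$ of a grid. The leverage cost passes to the limit because all positive and negative moments of $M^i_T$ stay bounded. We may also refine the grid.

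Given $\cF_{t_l}$, the ratios $R^i=M^i_{t_{l+1}}/M^i_{t_l}$ are positive, have mean one, and are independent of each other and of the increments of all $W^i$ and $\Pi^i$. We embed them by the method of Bass \cite{Ba}. Using a randomized quantile transform and independent Brownian bridges, construct Brownian motions $\tilde B^i$ with
\[
R^i=\varphi^i(\tilde B^i_{t_{l+1}}-\tilde B^i_{t_l}),
\]
where $\varphi^i$ is an $\cF_{t_l}$-measurable function. For $t\in[t_l,t_{l+1})$, let $\tilde\cF_t$ be generated by $\cF_{t_l}$ and the paths of all $(W^i,\tilde B^i,\Pi^i)$ up to $t$. These triples are independent noises for $(\tilde\cF_t)$. Moreover
\[
\tilde M^i_t=M^i_{t_l}\,\EE(R^i\mid\tilde\cF_t)
\]
is a positive continuous martingale and a stochastic integral with respect to $\tilde B^i$. Together with $u^i$ it defines a strategy in Problem \ref{PN}.

We have $\tilde M^i_T=M^i_T$, so the leverage cost is unchanged. Also $\EE|\tilde M^i_t-M^i_t|\le2\EE|M^i_{t_{l+1}}-M^i_{t_l}|$, which tends to zero with the mesh. The processes $W^i$ and $\Pi^i$ remain Brownian and Poisson for $\cF_t\vee\tilde\cF_t$. So the continuity statement above applies in that filtration, and the difference of the costs tends to zero.
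\end{proof}

The last lemma of this section is a standard coupling of point processes.

\begin{lemma}\label{match}
Let a marked point process have compensator $\lambda_t\,dt$, and let $\lambda'_t$ be a predictable kernel on a second standard Borel mark space. Assume that both have bounded total mass. Suppose that both mark spaces are divided predictably into cells, indexed by the same countable set. Then, on an extension that preserves martingales, there is a marked point process with compensator $\lambda'_t\,dt$ and a partial matching of the points of the two processes. Matched points have the same time and the same cell, and the expected number of unmatched points is
\[
\EE\int_0^T\sum_c|\lambda_t(c)-\lambda'_t(c)|\,dt.
\]
\end{lemma}
\begin{proof}
Give each point of the first process in cell $c$ a partner with probability $1\wedge(\lambda'_t(c)/\lambda_t(c))$. Add unmatched points in cell $c$ at rate $(\lambda'_t(c)-\lambda_t(c))^+$ by thinning an independent Poisson measure. Draw each new mark from $\lambda'_t$ conditioned on its cell.
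\end{proof}

We shall use the fact that, in a given filtration, Brownian motions with zero covariations and Poisson measures without common jump times are jointly independent \cite[Chapter II, Section 6]{IW}. In particular, a noise can be handed from one agent to another at a stopping time.

\section{Lower bound}\label{sec4}

In this section we prove $\liminf_NV_N\ge V_*$. The first step is to construct an agent with private noise that stays close to a member of a given finite system. Conditionally on that system, the member is almost uniformly distributed.

\begin{lemma}\label{shadow}
Fix a ball $\mathbb B\subset\RR^{d+2}$, a constant $C_0$, and $\de,\theta\in(0,1)$. There is $N_0$ such that the following holds for $N\ge N_0$. Let
\[
d\xi^i=\mathfrak b^idt+\mathfrak s^id(W^i,B^i)+\int_{U_0}\mathfrak j^i(z)\Pi^i(dt,dz),\qquad 1\le i\le N,
\]
be $\mathbb B$-valued processes with independent noises, bounded predictable coefficients and a common initial point $y_0$. Let $\tau^i$ be stopping times with bounded predictable intensities $\kappa^i$, which vanish after $\tau^i$. Assume that, when finite, these times differ from each other and from the jump times of the noises. Suppose that $\EE\Gamma_T^2\le C_0$, where
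\[
\Gamma_t=\int_0^t\Big(1+\frac1N\sum_i\big(|\mathfrak b^i|+|\mathfrak s^i|^2+\kappa^i\big)\Big)ds.
\]
Set $\mathfrak b^0,\mathfrak s^0,\mathfrak j^0,\kappa^0$ equal to zero. Then there are a private space with a noise $(W,B,\Pi)$ and, on the product space, a predictable label $I_t\in\{0,\dots,N\}$ and a process
\begin{equation}\label{xi}
d\xi=\mathfrak b^Idt+\mathfrak s^Id(W,B)+\int_{U_0}\mathfrak j^I(z)\Pi(dt,dz),\qquad|\xi_0-y_0|\le\de,
\end{equation}
with the following properties.
\begin{enumerate}[(a)]
\item If $I_t=i\ne0$, then $t\le\tau^i$ and $|\xi_{t-}-\xi^i_{t-}|\le2\de$.
\item With $S_t=\exp(-\int_0^t\kappa^{I_s}_sds)$ and $r^i_t=\EE'(S_t\one_{I_t=i})$,
\[
\EB\sum_{i:\,t\le\tau^i}\Big|r^i_t-\frac1N\Big|+\EE\int_0^T\sum_i\kappa^i_t\Big|r^i_t-\frac1N\Big|dt\le\theta.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Constants $K_*$ may depend on $\mathbb B,\de,\theta$, but not on $N$ or on the bounds for the coefficients.

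\emph{Step 1: a smooth equation.} Let $\varrho$ be a smooth probability density supported in the ball of radius $\de$. Let $\varrho_0$ be a smooth, compactly supported probability density that is bounded below on the $\de$-neighbourhood of $\mathbb B$. With $\theta_0=\theta/(2T+4)$, put
\[
\varrho^i_t=\one_{t<\tau^i}\,\varrho(\cdot-\xi^i_t),\qquad P_t=\theta_0\varrho_0+\frac1N\sum_i\varrho^i_t,\qquad p^i_t=\frac{\varrho^i_t}{NP_t},
\]
where $p^i_t=0$ outside the support of $\varrho^i_t$. Then $\sum_ip^i\le1$ and $\|p^i\|_{C^2}\le K_*/N$. Define
\[
\cL^i\varphi=\mathfrak b^i\cdot\nabla\varphi+\tfrac12\mathrm{tr}\big(\mathfrak s^i\mathfrak s^{i\top}\nabla^2\varphi\big)+\int_{U_0}\big(\varphi(\cdot+\mathfrak j^i(z))-\varphi\big)\nu(dz)-\kappa^i\varphi,
\]
and $\cL=\sum_ip^i\cL^i$. By It\^o's formula, $\varrho^i$ has drift $\cL^{i*}\varrho^i$. Since $p^iP=\varrho^i/N$,
\[
dP=\cL^*P\,dt+d\mathfrak m.
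\]
Here $\mathfrak m$ is the average of $N$ orthogonal $L^2(\RR^{d+2})$-valued martingales, so $d\langle\mathfrak m\rangle\le K_*N^{-1}d\Gamma$.

For each realization of the finite system, $\cL$ is the generator of a killed jump-diffusion. Its coefficients are bounded and measurable in time, and smooth in space with bounded derivatives of all orders. Its jump part is bounded on every Sobolev space. The forward and backward Cauchy problems are therefore solvable in all Sobolev spaces, with no ellipticity assumption \cite[Chapter 4]{RL}. By duality, the forward solution is also the only measure-valued weak solution. It is the law of the killed process, and hence nonnegative.

Let $q$ and $q^\circ$ solve $\partial_tq=\cL^*q$ with initial values $\varrho(\cdot-y_0)$ and $\theta_0\varrho_0$ respectively. Integration in space gives
\begin{equation}\label{res}
\int q^\circ_t+\int_0^t\sum_i\kappa^i_s\int p^i_sq^\circ_s\,ds=\theta_0.
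\end{equation}

\emph{Step 2: removing the martingale.} Let $e=P-q-q^\circ$. It vanishes at time $0$, is supported in a fixed ball, and satisfies $\|e\|_1\le4$. Integration by parts gives
\[
\int p^ie\,\cL^ie\le K\|p^i\|_{C^2}\big(1+|\mathfrak b^i|+|\mathfrak s^i|^2\big)\|e\|_2^2.
\]
Thus $d\|e\|_2^2\le K_*(\|e\|_2^2+N^{-1})d\Gamma$ up to a local martingale. It follows that
\[
\EE\big(\exp(-2K_*\Gamma_T)\|e_T\|_2^2\big)+K_*\EE\int_0^T\exp(-2K_*\Gamma)\|e\|_2^2\,d\Gamma\le\frac1{2N}.
\]
Use this bound while $\Gamma\le L$, and use $\|e\|_1\le4$ and $\EE\Gamma_T^2\le C_0$ afterwards. Letting first $N$ and then $L$ tend to infinity, we get
\begin{equation}\label{en}
\EE\|e_T\|_1+\EE\int_0^T\|e\|_1\,d\Gamma\longrightarrow0,
\end{equation}
uniformly over the systems in the statement.

For $t<\tau^i$ we have $N^{-1}-\int p^iq=\int p^i(q^\circ+e)$. Also $dt\le d\Gamma$ and $\sum_i\kappa^i\|p^i\|_\infty dt\le K_*d\Gamma$. By (\ref{res}) and (\ref{en}), the expression in (b), with $\int p^i_tq_t$ in place of $r^i_t$, is at most $(T+2)\theta_0+o(1)$. This is smaller than $\theta$ for $N\ge N_0$.

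\emph{Step 3: the labels.} Fix such an $N$ and a time grid of mesh $h$. Give $\xi_0$ the density $\varrho(\cdot-y_0)$. At a grid time $s$, use fresh private randomness to draw the label $i$ with probability $p^i_s(\xi_s)$, and the label $0$ with the remaining probability. Keep this label until the next grid time, but replace it by $0$ immediately after a time $t$ at which $t\ge\tau^i$ or $|\xi_t-\xi^i_t|\ge2\de$. Define $\xi$ by (\ref{xi}). Then (a) holds.

Fix a realization of the finite system, and a time $t>0$ that is neither a jump time of some $\xi^i$ nor one of the $\tau^i$. As $h\to0$, the oscillation of $(\xi,S)$ between the preceding grid time and $t$ tends to zero in probability. The probability that the label has been cancelled also tends to zero. Hence, for bounded Lipschitz $\varphi$,
\begin{equation}\label{lab}
\EE'\big(S_t\varphi(\xi_t)\one_{I_t=i}\big)-\EE'\big(S_t\varphi(\xi_t)p^i_t(\xi_t)\big)\longrightarrow0.
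\end{equation}
The measures $\EE'(S_t\de_{\xi_t})$ are tight and equicontinuous in $t$. By It\^o's formula and (\ref{lab}), every limit is a weak solution of the forward equation with the same initial value as $q$. So they converge to $q$, and (\ref{lab}) gives $r^i_t\to\int p^i_tq_t$. Almost surely this applies to almost every $t$ and to $t=T$. By dominated convergence, (b) holds for small $h$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{T1}]
Fix $\ep\in(0,1/5)$. The constants $K$ below do not depend on $\ep$, on $N$, or on the parameters that we choose. By Lemma \ref{fixedN}(a), there is an $\ep$-optimal $N$-agent strategy with bounded leverage. Stop each $M^i$ when it reaches $\ep$. This changes $M^i_T$ by at most $2\ep$ in $L^1$ and does not increase the leverage cost. By (\ref{lev}), we obtain a strategy $\fS$ with
\begin{equation}\label{start}
M^i\ge\ep,\qquad J(\fS)\le V_N+\ep+\Lambda(2\ep),\qquad\frac1N\sum_i\EE\psi(M^i_T)\le K.
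\end{equation}

\emph{Step 1: parameters.} Choose $R>1$, and put $\Psi=1+\max_{[\ep/2,e^{R+1}]}|\psi|$, so that
\[
e^{1-R}\Psi\le\ep\ \text{ in the finite case},\qquad e^{1-R}+\frac{e^R}{\psi(e^R)}\le\ep\ \text{ in the superlinear case}.
\]
Choose $R'>|z_0|$ so that the event $\{\sup_t|Z^i_t|\ge R'\}$ has probability at most $\ep$ under both $\PP$ and $M^i_T\cdot\PP$. This is possible uniformly in the strategy, because the change of measure does not affect $W^i$ and $\Pi^i$. Choose $\de\in(0,\ep)$ so that
\[
|\psi(m)-\psi(m')|\le\ep\quad\text{if }m,m'\in[\ep/2,e^{R+1}]\text{ and }|\log(m/m')|\le3\de.
\]
In the finite case, choose $c>0$ with $\cosh(c\de)\ge1/\ep$ and put $\kappa=(c^2+c)/2$. In the superlinear case, put $\kappa=0$.

Let
\[
\varsigma^i=\inf\{t:|Z^i_t|\ge R'\text{ or }M^i_t\ge e^R\},\qquad\bar M^i_t=M^i_{t\wedge\varsigma^i}.
\]
Using independent exponential clocks, \emph{mark} agent $i$ at a time $\tau^i$ with intensity
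\[
\kappa^i_t=\kappa\,(v^i_t)^2\,\one\{M^i_t\ge e^{R-\de},\ t\le\varsigma^i\wedge\tau^i\}.
\]
Marking has no effect on the dynamics. Call agent $i$ \emph{frozen} at time $t$ if $\varsigma^i<t\wedge\tau^i$. We claim that
\begin{equation}\label{frozen}
\frac1N\sum_i\EE\big[(1+M^i_t+\bar M^i_t)\one\{i\text{ is frozen at }t\}\big]\le K\ep.
\end{equation}
By optional stopping and the choice of $R'$, only the agents whose factor reaches $e^R$ before they are marked need attention. In the superlinear case, (\ref{start}) and Jensen's inequality bound their contribution by $Ke^R/\psi(e^R)$. In the finite case, let $\phi(w)=\cosh(c(w-R+\de)^+)$. Then $\frac12(\phi''+\phi')\le\kappa\phi\one_{w\ge R-\de}$, so $\bar M^i_t\phi(\log\bar M^i_t)\one_{t<\tau^i}$ is a supermartingale starting from $1$. The contribution is thus at most $K/\cosh(c\de)$. This proves (\ref{frozen}).

\emph{Step 2: the minor agent.} Apply Lemma \ref{shadow} to $\xi^i_t=(Z^i,\log M^i)_{t\wedge\varsigma^i}$ with $\theta=\ep e^{-R}/\Psi$. The condition on $\Gamma$ holds uniformly in $N$. Indeed, $\log\bar M^i$ is bounded and
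\[
\frac12\int_0^{T\wedge\varsigma^i}(v^i)^2dt=\int_0^{T\wedge\varsigma^i}v^idB^i-\log\bar M^i_T,
\]
which bounds the left side first in $L^1$ and then in $L^2$. From now on $N\ge N_0$.

We construct a strategy with major agents $\tilde\fS$, whose common space extends the space of the finite system and its marks. Objects without an index refer to its minor agent. Put $\bar v^i_t=v^i_t\one_{t\le\varsigma^i}$ and $\bar v^0=0$, and let $u^0$ be a fixed point of $U$. Let $\hat Z$ start from $z_0$ and have the increments of the first $d+1$ coordinates of $\xi$. Let
\[
d\check M=\check M(\bar v^IdB-\kappa^Idt),\qquad\check M_0=1.
\]
Then $\log(\check M/S)$ is the increment of the last coordinate of $\xi$. By Lemma \ref{shadow}(a),
\begin{equation}\label{near}
|\hat Z_{t-}-(Z^i_{\cdot\wedge\varsigma^i})_{t-}|\le3\de,\qquad\Big|\log\frac{\check M_t}{S_t\bar M^i_t}\Big|\le3\de\qquad\text{on }\{I_t=i\},\ i\ne0.
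\end{equation}
Let $\chi$ be the first time at which $\check M=\ep/2$, and set
\[
u=u^I,\qquad v=\bar v^I\one_{t\le\chi},\qquad k=\kappa^I\one_{t\le\chi}.
\]
The resulting factor is $M_t=\check M_{t\wedge\chi}$.

The process $\check M/S$ moves only while $I\ne0$, so it stays in $[\ep e^{-3\de},e^{R+3\de}]$. Hence $\ep/2\le M\le e^{R+1}$, and $M=\check M$ on $\{S_T=1\}$. The event $\{S_T<1\}$ forces the $\PP'$-martingale $\check M/S$ to reach $e^{R-4\de}$. Similarly, agent $i$ can be marked only after $M^i$ has reached $e^{R-\de}$. Consequently
\begin{equation}\label{rare}
\PP'(S_T<1)\le\ep/\Psi,\qquad\PP(\tau^i\le T)\le\ep/\Psi.
\end{equation}
Both probabilities are zero in the superlinear case. Optional stopping at $\chi$ gives
\[
\EE'|M_t-\check M_t|\le\ep,\qquad\EE'\int_{\chi\wedge T}^T\kappa^I\check M\,dt\le\ep/2.
\]
We also have $\EE'\check M_t\le1$ and $\EE'\int_0^T\kappa^I\check M\,dt\le1$. Combining these four bounds with (\ref{near}), Lemma \ref{shadow}(b) and $\bar M^i\le e^R$, we find
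\begin{align}
\EB\sum_{i:\,t\le\tau^i}\Big|\EE'(M_t\one_{I_t=i})-\frac{\bar M^i_t}N\Big|&\le K\ep,\label{m1}\\
\EE\int_0^T\sum_i\Big|\EE'(k_tM_t\one_{I_t=i})-\frac{\kappa^i_tM^i_t}N\Big|dt&\le K\ep.\label{m2}
\end{align}

The mass balances of the two systems are
\begin{equation}\label{bal}
\EE M_t+\EE\int_0^tkM\,ds=1=\frac1N\sum_i\EE\Big(\bar M^i_t\one_{t\le\tau^i}+\int_0^t\kappa^iM^ids\Big).
\end{equation}
With (\ref{m1}) and (\ref{m2}) they give
\begin{equation}\label{m3}
\EB(M\one_{I=0})\le K\ep.
\end{equation}
For the unweighted averages, put $E^i_t=\{I_t=i,\ S_T=1\}$. By Lemma \ref{shadow}(b) and (\ref{rare}),
\begin{equation}\label{m4}
\EB\sum_{i=1}^N\Big|\PP'(E^i_t)-\frac1N\Big|\le K\ep/\Psi.
\end{equation}
The same sum also bounds the $\PP'$-probability that none of the $E^i_t$ occurs.

\emph{Step 3: the major agents.} Put $\ell=e^R/N$. Apply Lemma \ref{match} to the process of marking times and to the kernel in (\ref{comp}). The marking of agent $i$ lies in cell $i$, and a private outcome $\omega'$ lies in cell $I_t(\omega')$. This produces the births $(\tau_j,\omega'_j)$.

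Whenever $\kappa^i>0$ we have $e^{-\de}\ell\le M^i/N\le\ell$. Hence (\ref{m2}) and (\ref{bal}) imply
\begin{equation}\label{unm}
\ell\,\EE\,\#\{\text{unmatched markings and births}\}\le K\ep.
\end{equation}

A major agent matched with the marking of agent $i$ takes over the noise, control and leverage of $i$. Its trial process has the increments of $Z^i$. By (\ref{near}), for $t\ge\tau_j$,
\begin{equation}\label{maj}
|\hat Z^{*j}_t-Z^i_t|\le3\de,\qquad M^i_t/N\le M^{*j}_t\le e^\de M^i_t/N.
\end{equation}
An unmatched major agent gets a fresh noise, the control $u^0$, zero leverage and a constant trial process. All major noises are taken fresh before the birth. Since each agent is marked at most once, these noises are independent. Thus $\tilde\fS$ satisfies Definition \ref{DM}, with $k=0$ in the superlinear case.

\emph{Step 4: comparison of the costs.} We have $\Delta\le K\de^2$ for matched major agents, and for the minor agent when its label is an agent that is not frozen. Otherwise $\Delta\le K$. These remaining cases have plain and weighted averages of order $\ep$, by (\ref{frozen}), (\ref{m1}), (\ref{m3}), (\ref{m4}) and (\ref{unm}).

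To compare $\tilde\wt[\de_{\hat Z}]$ with $\wt[\de_Z]$, pair each agent $i$ that is neither marked nor frozen with the part $\{I=i\}$ of the crowd. By (\ref{near}) and (\ref{m1}), the error is at most $K\ep$. Pair each matched agent with its major agent, using (\ref{maj}). What is left has expected mass at most $K\ep$, by (\ref{frozen}), (\ref{m1}), (\ref{m3}), (\ref{unm}) and the martingale property of $M^i$. Therefore (\ref{small}) holds with $K\ep$ in place of $\ep$.

On $E^i_t$, if $i$ is not frozen, then $u=u^i$, $|\hat X-X^i|\le3\de$ and $|Me^{\hat Y}-A^i|\le K\de Me^{\hat Y}$. By (\ref{m4}), (\ref{frozen}) and (\ref{mom}), it follows that $|\hat J-J^\circ(\fS)|\le K\ep$.

On $E^i_T$ we have $|\psi(M_T)-\psi(\bar M^i_T)|\le\ep$, whether or not $i$ is frozen. So (\ref{m4}) and Jensen's inequality give
\[
\EE\psi(M_T)\le\frac1N\sum_i\EE\psi(\bar M^i_T)+K\ep\le\frac1N\sum_i\EE\psi(M^i_T)+K\ep.
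\]
By Lemma \ref{stab} and (\ref{start}), for all large $N$,
\[
V_*\le J(\tilde\fS)\le V_N+K\ep+\Lambda(2\ep)+\Lambda(K\ep).
\]
Let $N\to\infty$ and then $\ep\to0$.
\end{proof}

\section{Upper bound}\label{sec5}

\begin{proof}[Proof of the upper bound in Theorem \ref{T1}]
Fix a strategy $\fS$ in Problem \ref{PM} and $\de\in(0,1)$. In this proof $K$ may depend on $\fS$, and $o(1)$ refers to $N\to\infty$.

On $\Omega^0\times(\Omega')^N$, let $(u^i,v^i,k^i,M^i,Z^i)$ be the copy of the minor agent that uses the $i$-th private coordinate. Given $\Omega^0$, these copies are independent and identically distributed.

Partition $\RR^{d+1}$ into cubes of diameter $\de$. Apply Lemma \ref{match} to the births and to the kernel
\[
\lambda'_t=\sum_i\frac{k^i_tM^i_t}{N\ell}\,\de_i
\]
on $\{1,\dots,N\}$. A birth lies in the cell given by the cube containing its initial state, and the index $i$ lies in the cell containing $Z^i_{t-}$. Call the new points \emph{wins}.

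For each cell $c$, the conditional law of large numbers gives $\EE|\lambda_t(c)-\lambda'_t(c)|\to0$. This expectation is at most $2\EE\lambda_t(c)$, which is summable in $c$ and integrable in $t$. So the expected number of unmatched points is $o(1)$. Each agent wins at rate at most $K/N$. Hence the expected number of winners is at most $K$, and the expected number of repeated wins is at most $K/N$. Discard the repeated wins and regard their partners as unmatched.

Define an $N$-agent strategy $\tilde\fS$ as follows. Until its first win $\tau^i$, agent $i$ uses its private noise and $(u^i,v^i)$, and its factor is $\tilde M^i=M^i$. At $\tau^i$ its factor jumps by $N\ell$. If the win is matched with the $j$-th birth, the agent then takes over the noise, control and leverage of the $j$-th major agent. Otherwise it keeps its noise and uses a constant control and zero leverage. The resulting noises are independent, and
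\[
d\tilde M^i=\tilde M^i_-\Big(\tilde v^id\tilde B^i+\frac{N\ell}{M^i}\Big(d\one_{\tau^i\le t}-\one_{t\le\tau^i}\frac{k^iM^i}{N\ell}dt\Big)\Big).
\]
This has the form (\ref{jumplev}), by Poisson embedding \cite{BM}. Explicitly, $Q^i$ is obtained by giving the first win a uniform mark below its current intensity, and filling the region above that intensity with independent Poisson points. By Lemma \ref{fixedN}(b), $V_N\le J(\tilde\fS)$.

Let $\hat Z^i=Z^i$ up to $\tau^i$. Afterwards, let it have the increments of $Z^{*j}$ if the win is matched with the $j$-th birth, and let it be constant if the win is unmatched. Then $\Delta=0$ before a win, and $\Delta\le K\de^2$ after a matched win. For a matched pair,
\[
|\hat Z^i-Z^{*j}|\le\de,\qquad M^{*j}\le\tilde M^i/N\le(1+K/N)M^{*j}.
\]
Unmatched wins and births carry expected mass $o(1)$. By the conditional law of large numbers and bounded convergence,
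\[
\EB\,\rho\Big(\frac1N\sum_iM^i\de_{Z^i},\ \EE'(M\de_Z)\Big)\longrightarrow0,
\]
and omitting the winners from this sum costs at most $K/N$. Hence (\ref{small}) holds with $\ep=K\de+o(1)$.

Since $\PP(\tau^i\le T)\le K/N$, we have $\hat J=J^\circ(\fS)+o(1)$. Wins occur only in the finite case, where $\psi$ is nonincreasing. The leverage after a win is bounded, so the negative moments of $\tilde M^i_T$, conditionally on a win, are bounded uniformly in $N$. By Hypothesis \ref{H2}(b),
\[
\EE\psi(\tilde M^i_T)\le\EE\psi(M_T)+K/N.
\]
Lemma \ref{stab} now gives $\limsup_NV_N\le J(\fS)+\Lambda(K\de)$. Let $\de\to0$ and take the infimum over $\fS$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
By Lemma \ref{fixedN}(a), $V_*\le V$. If $\psi_\infty=\infty$, then $k=0$ and there are no major agents. For almost every fixed point of $\Omega^0$, a strategy in Problem \ref{PM} is then a strategy in Problem \ref{PMF} on $\Omega'$. Its conditional cost is therefore at least $V$. Hence $V_*=V$, and (i) follows from Theorem \ref{T1}. Part (ii) is Example \ref{ex1}.
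\end{proof}

\section{Two examples}\label{sec6}

In both examples $\alpha=\beta=\gamma=0$, $a_0=1$, $f=0$, and
\[
\Phi(x,a,\mu)=G(\mu(\RR^d)),\qquad G(m)=-\lambda\min\{(m-1)^+,1\},\qquad\lambda>0.
\]
A group of investors thus receives a capped bonus when its average capital rises. In the mean-field problem the total mass is $1$, so $V=0$ by Jensen's inequality.

\begin{example}[A gap whenever $\psi_\infty<\infty$]\label{ex1}
Take zero leverage, $k=T^{-1}\log2$ and $\ell=3/2$. The crowd keeps the mass $1/2$, and the number of major agents is Poisson with mean $1/3$. The total mass is at least $2$ as soon as there is one major agent. By Theorem \ref{T1},
\[
\lim_{N\to\infty}V_N\le\psi(1/2)+\psi_\infty/2-\lambda(1-e^{-1/3}).
\]
This is negative for large $\lambda$.
\end{example}

\begin{example}[Quadratic cost]\label{ex2}
Let $\psi(m)=-\log m$, so that leverage costs $\frac12\EE\int_0^Tv^2dt$. Then
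\begin{equation}\label{formula}
\lim_{N\to\infty}V_N=\begin{cases}0,&\lambda\le1,\\[2pt]\frac12(1-\lambda+\log\lambda),&\lambda>1.\end{cases}
\end{equation}
\end{example}

To prove (\ref{formula}) we compute $V_*$, using a verification function of Az\'ema--Yor type \cite{AY}. Define $h$ on $[0,1]$ by
\[
h(0)=\frac\lambda2,\qquad h'(r)=\min\Big\{\frac1{r(2-r)},\ \frac\lambda{(2-r)^2}\Big\},
\]
and put
\[
F(m,r)=-\log r-\lambda+h(r)(2-m)^+,\qquad0<r\le1,\quad m\ge r.
\]
This function is convex in $m$, and $\partial_rF\le-1/r+(2-r)h'(r)\le0$. Since $h(r)\le\lambda/(2-r)$, we also have $F(m,r)\le-\log r+G(m)$.

For a strategy with major agents, the crowd mass $r_t=\EE'M_t$ is absolutely continuous and nonincreasing. The total mass $m_t\ge r_t$ is a martingale. So $F(m_t,r_t)$ is a submartingale. By Jensen's inequality, the cost is at least
\[
\EE\big(G(m_T)-\log r_T\big)\ge F(1,1)=h(1)-\lambda.
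\]
If $\lambda\le1$, then $h(1)=\lambda$ and $V_*=0$. If $\lambda>1$, the two expressions defining $h'$ cross at $r_*=2/(1+\lambda)$, and
\[
h(1)-\lambda=\frac\lambda{2-r_*}+\frac12\log\frac{2-r_*}{r_*}-\lambda=\frac12(1-\lambda+\log\lambda).
\]

This bound is approached as follows. Take $\ell=1$, $v=0$ and a large $L$. The crowd stakes at rate $L$ until its mass reaches $r_*$. If a major agent is born at crowd mass $r$, staking is suspended, and that agent uses the leverage $L$ until its weight reaches $2-r$ or $1/L$. In the first case all betting ends. In the second, the agent stops betting and staking resumes.

The number of births is dominated by a Poisson variable of mean one. As $L\to\infty$, the time used and the mass left with the losers tend to zero in probability. In the limit, success occurs at rate $1/(2-r)$ per unit of mass staked. The crowd mass therefore falls below $s\in(r_*,1)$ with probability $1/(2-s)$, and the cost tends to
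\[
\int_{r_*}^1\frac{ds}{s(2-s)}-\lambda\Big(1-\frac1{2-r_*}\Big)=\frac12(1-\lambda+\log\lambda).
\]
This proves (\ref{formula}).

\section{Concluding remarks}\label{sec7}

Under Hypotheses \ref{H1} and \ref{H2}, superlinearity of the leverage cost is exactly what makes the weighted mean-field problem the large population limit for all data. Without it the limit still exists, but its measure can be random and have atoms carried by finitely many agents. In Example \ref{ex2} with $\lambda>1$, even a globally optimal mean-field control misses the $N$-agent optimum by a fixed amount for all large $N$. A maximum principle for unbounded weight coefficients should be read with this distinction in mind.

We have not treated an unbounded growth rate $\alpha$, or unbounded leverage along a noise that also drives the state. In the latter case (\ref{drift}) fails. We obtain no rate of convergence, and we do not claim that the infimum in Problem \ref{PM} is attained. These questions, and a maximum principle for Problem \ref{PM}, are left open.

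\end{document}
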